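\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of Fisher consistency for reduced-rank $t$-model estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced-rank $t$-models provide outlier-resistant estimators of the mean and the
principal components of sparsely observed curves. A theorem of Gervini (2009) says
that they are Fisher consistent under any spherical distribution of scores and
errors, apart from a common factor in the variances. In this article we give a short,
self-contained proof. Newton's pairing of the two ends of a chord takes care of the
mean, and the concavity of the logarithm takes care of the scatter. The argument finds
all global maximizers of the population likelihood without the existence and
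uniqueness theory of $M$-functionals. It needs no moments or densities, and it is the
same for all degrees of freedom $\nu>0$.
\end{abstract}

\section{Introduction}

A heavy-tailed likelihood is often adopted because it downweights outliers, with no
belief that it describes the data. One must then ask what is being estimated when the
likelihood is wrong. For the reduced-rank $t$-model, the answer is Theorem~1 of
Gervini (2009): under spherical symmetry the mean and the principal components are the
true ones, and all variance parameters are multiplied by the same constant.

Such a statement has two parts. The rescaled parameter must solve the estimating
equations, and it must be the solution that maximum likelihood selects. The first part
is a symmetry calculation. Two examples show that the second is not a formality. In a
two-component model, the estimating equations can have a whole curve of solutions with
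incorrect components. And for a symmetric distribution on the line, the $t$ likelihood
need not be largest at the center. The usual treatment of the second part goes through
the theory of $t$-functionals at arbitrary distributions. We replace that theory with
two elementary inequalities.

Section~\ref{sec:models} describes the model and the earlier approaches, and
Section~\ref{sec:t} the estimators. The results are stated in Section~\ref{sec:prop}
and proved in Section~\ref{sec:proofs}. Section~\ref{sec:ex} returns to the two
examples.

\section{Functional data models}\label{sec:models}

Let $b(\cdot)\in\R^p$ be a spline basis on a compact interval, with Gram matrix $J$. A
curve is observed on a random grid $t=(t_1,\ldots,t_m)$, and $B=[b_k(t_j)]_{(j,k)}$.
In the reduced-rank model [James, Hastie and Sugar (2000); Gervini (2009)] the
observation is $w=(t,x)$, with
\begin{equation}\label{eq:model}
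x=B\theta+BH\Lambda^{1/2}z+\sigma\eps .
\end{equation}
Here $H=[\eta_1,\ldots,\eta_d]$ satisfies $H^TJH=I_d$,
$\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$ with
$\lambda_1\ge\cdots\ge\lambda_d>0$, $d\geq1$ and $\sigma>0$. The vector
$(z,\eps)\in\R^{d+m}$ is independent of $t$. It is called spherical if its
distribution is invariant under orthogonal transformations. The parameter is
$\xi=(\theta,H,\Lambda,\sigma^2)$, and the scatter matrix of $x$ given $t$ is
\[
\Sigma=BH\Lambda H^TB^T+\sigma^2I_m .
\]
A subscript $0$ marks true values, and $F_0$ is the true distribution of $w$.

That a suitable multiple of the true scatter matrix solves the equations of an
$M$-estimator is classical [Maronna (1976); see also Fiorentini and Sentana (2019),
and Ayadi, Bouchard and Pascal (2026) for centered $t$ data]. We know of two ways to
show that such a solution is the optimal one.

The first is due to Kent and Tyler (1991). It was developed for general distributions
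by Dudley, Sidenko and Wang (2009), and with new proofs by D\"umbgen, Pauly and
Schweizer (2015); this is the work closest to ours. The location--scatter problem is
turned into a scatter problem in dimension $m+1$ with $\nu-1$ degrees of freedom.
Conditions on the probabilities of subspaces give coercivity, and hence an optimum. A
further argument shows that the optimum is unique, and equivariance identifies it.
This approach requires $\nu\ge1$, and the Cauchy model is a separate case.

The second way was developed for $S$-functionals and their relatives [Davies (1987);
Tatsuoka and Tyler (2000)], and was carried to structured scatter matrices by
Lopuha\"a, Gares and Ruiz-Gazen (2022). It requires a unimodal density, which
\eqref{eq:model} need not have. If $d=1$ and $(z,\eps)$ is uniform on the unit sphere,
the density of $\eps$ is proportional to $(1-\|\eps\|^2)^{-1/2}$.

Gervini's own proof is in a supplementary Technical Report that we have not been able
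to consult, so our comparisons refer to the approaches just described. No result from
any of these papers is used below.

\section{Reduced-rank $t$-model estimators}\label{sec:t}

Fix $\nu>0$, and write
\[
r=x-B\theta,\qquad s=r^T\Sigma^{-1}r,\qquad \omega(s)=\frac{\nu+m}{\nu+s}.
\]
The working density $f_\xi$ of $x$ given $t$ satisfies
\[
-2\log f_\xi=\log\det\Sigma+(\nu+m)\log(\nu+s)+\text{constant}.
\]
The estimator maximizes the likelihood, so its population value $\xi(F_0)$ maximizes
\[
L(\xi)=\E\log(f_\xi/f_{\xi_0}).
\]
For each $\xi$ the integrand is bounded, because $B$ is bounded and the eigenvalues of
$\Sigma$ are at least $\sigma^2$.

Let $D=\Sigma^{-1}\{\omega(s)rr^T-\Sigma\}\Sigma^{-1}$ and $S=\E(B^TDB)$. The
population versions of the estimating equations (6)--(9) of Gervini (2009) are
\begin{equation}\label{eq:ee}
\begin{aligned}
\E\{\omega(s)B^T\Sigma^{-1}r\}&=0, &\qquad (I_p-JHH^T)S\eta_k&=0,\\
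\eta_k^TS\eta_k&=0, & \E(\operatorname{tr}D)&=0,
\end{aligned}
\end{equation}
for $k=1,\ldots,d$. These integrands are bounded as well. We abbreviate the system as
$\E\,\psi(w,\xi)=0$, with $\psi=(\psi_1,\psi_2)$ and
$\psi_1=\omega(s)B^T\Sigma^{-1}r$.

\section{Asymptotic properties}\label{sec:prop}

The common factor in the variances will be the solution $\beta_0$ of
\begin{equation}\label{eq:beta}
\E\biggl(\frac{\|\eps\|^2}{\nu\beta+\|\eps\|^2}\biggr)=\frac{m}{\nu+m}.
\end{equation}
Unless $\eps=0$ almost surely, the left side decreases continuously and strictly from
$P(\eps\ne0)$ to $0$ as $\beta$ runs over $(0,\infty)$. So $\beta_0$ exists, and is
unique, precisely when
\begin{equation}\label{eq:atom}
P(\eps=0)<\nu/(\nu+m).
\end{equation}
Note that $\beta_0$ depends only on $\nu$ and on the distribution of $\eps$. The next
theorem is Gervini's Theorem~1, with both of its parts made explicit.

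\begin{theorem}\label{th:main}
Let $w$ follow \eqref{eq:model} with parameter $\xi_0$, where $(z,\eps)$ is spherical
and satisfies \eqref{eq:atom}. Put
$\xi_*=(\theta_0,H_0,\beta_0\Lambda_0,\beta_0\sigma_0^2)$. Then:
\begin{enumerate}
\item[(a)] $\xi_*$ solves the estimating equations \eqref{eq:ee};
\item[(b)] $L(\xi)\le L(\xi_*)$ for every $\xi$, with equality if and only if
$B\theta=B\theta_0$ and $\Sigma=\beta_0\Sigma_0$ almost surely.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:atom} is tacit in the original statement. It costs no generality:
we will see that without it (a) fails for every positive factor.

Part (b) says that $\xi(F_0)=\xi_*$ to the full extent that the design identifies the
parameter. Suppose, for instance, that $m\ge2$, that $t$ has a positive density and
that the $\lambda_{0k}$s are distinct. Then $B\theta$ determines $\theta$, an
off-diagonal entry of $\Sigma$ determines $H\Lambda H^T$, and a diagonal entry then
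determines $\sigma^2$. So $\xi_*$ is the only maximizer, up to the signs of the
$\eta_k$s.

The same standardization that proves (a) also gives Gervini's second theorem, on the
influence function of the mean. We include it for completeness, with its regularity
conditions spelled out. Let $M=\E(\partial\psi/\partial\xi^T)$, evaluated at $\xi_*$.

\begin{theorem}\label{th:if}
Under the assumptions of Theorem~\ref{th:main}, $M$ is block diagonal with respect to
$\theta$ and the remaining parameters, and its first block is
\[
M_{11}=\E\{g(\|\eps\|^2/\beta_0)\}\,\E\{B^T(\beta_0\Sigma_0)^{-1}B\},\qquad
g(s)=\frac{2(\nu+m)s}{m(\nu+s)^2}-\omega(s).
\]
Suppose that $M_{11}$ is invertible, that $\xi_h$ solves the estimating equations
under $(1-h)F_0+h\delta_w$, and that $\xi_h\to\xi_*$ as $h\searrow0$. Then
$(\theta_h-\theta_0)/h\to-M_{11}^{-1}\psi_1(w,\xi_*)$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

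\subsection{Fisher consistency}

\emph{Standardization.} Let $u=\eps/\sqrt{\beta_0}$. Its distribution is invariant
under sign changes and permutations of the coordinates, so
\begin{equation}\label{eq:mom}
\E\{\omega(\|u\|^2)u\}=0,\qquad \E\{\omega(\|u\|^2)uu^T\}=I_m ;
\end{equation}
symmetry makes the second matrix a multiple of $I_m$, and \eqref{eq:beta} says that
its trace is $m$.

Condition on $t$, and let $A$ be any square matrix with $AA^T=\beta_0\Sigma_0$. The
matrix $\sqrt{\beta_0}\,A^{-1}[BH_0\Lambda_0^{1/2},\ \sigma_0I_m]$ has orthonormal
rows, so it maps the spherical vector $(z,\eps)$ to a vector distributed as $\eps$. We
may therefore compute as if
\begin{equation}\label{eq:rep}
x=B\theta_0+Au .
\end{equation}
At $\xi_*$ we have $r=Au$ and $s=\|u\|^2$. By \eqref{eq:mom},
$\E\{\omega(s)r\mid t\}=0$ and $\E(D\mid t)=0$, which proves (a).

Now take any $\xi$. Multiplying $A$ on the right by an orthogonal matrix, we can
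assume $A^T\Sigma^{-1}A=\operatorname{diag}(q_1,\ldots,q_m)$. Put
$Q(y)=\sum_jq_jy_j^2$ and $a=A^{-1}B(\theta-\theta_0)$. Then $s=Q(u-a)$, and
\begin{equation}\label{eq:gap}
2\,\E\{\log(f_{\xi_*}/f_\xi)\mid t\}=(\nu+m)G(a)-\sum_j\log q_j,
\end{equation}
where
\[
G(a)=\E\log\frac{\nu+Q(u-a)}{\nu+\|u\|^2}.
\]

\emph{The scatter.} The ratio in $G(0)$ is an average of $1,q_1,\ldots,q_m$ with
weights proportional to $\nu,u_1^2,\ldots,u_m^2$. By concavity of the logarithm and
\eqref{eq:mom},
\begin{equation}\label{eq:scatter}
(\nu+m)G(0)\ge\sum_j\E\{\omega(\|u\|^2)u_j^2\}\log q_j=\sum_j\log q_j .
\end{equation}
The inequality is strict if some $q_j\ne1$, because $\nu>0$ and $P(u_j\ne0)>0$.

\medskip
\emph{The mean.} Let $v=(z,\eps)/\sqrt{\beta_0}\in\R^N$, where $N=d+m\ge2$. Extend $a$
to $\R^N$ by $d$ initial zeros, and let $Q$ ignore those coordinates. We claim that,
for every nonzero $a\in\R^m$,
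\begin{equation}\label{eq:K}
K(a)=\E\biggl\{\frac{a^T(a-v)}{\nu+Q(v-a)}\biggr\}>0 .
\end{equation}
The integrand depends only on $u$ and is bounded. Conditioning on $\|v\|$, we may take
$v$ uniform on a sphere of radius $R$. If $R\le\|a\|$, the numerator is positive
except on the null event $v=a$.

If $R>\|a\|$, each unit vector $e$ with $a^Te>0$ gives a chord through $a$, with ends
$a+\rho_1e$ and $a-\rho_2e$. Since $\rho_1$ and $-\rho_2$ are the roots of
$\|a+\rho e\|^2=R^2$, we have $\rho_2-\rho_1=2a^Te>0$. A chord makes the same acute
angle $\gamma$ with the normal at both ends, so a solid angle $de$ at $a$ cuts out the
areas $\rho_i^{N-1}de/\cos\gamma$ there. Hence $K(a)$ is a positive multiple of
\[
\int_{a^Te>0}\frac{a^Te}{\cos\gamma}
\biggl\{\frac{\rho_2^N}{\nu+\rho_2^2Q(e)}-\frac{\rho_1^N}{\nu+\rho_1^2Q(e)}\biggr\}\,de .
\]
As $N\ge2$, the function $\rho^N/\{\nu+\rho^2Q(e)\}$ is strictly increasing in
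$\rho>0$. This proves \eqref{eq:K}.

Move $a\neq0$ to the origin along $a_j(\tau)=a_j\exp(-\tau/q_j)$, $\tau\ge0$. The
integrand of $G$ has a bounded gradient in $a$, so we may differentiate under the
expectation to get $dG(a(\tau))/d\tau=-2K(a(\tau))<0$. Therefore
\begin{equation}\label{eq:mean}
G(a)>G(0)\qquad\text{for }a\ne0 .
\end{equation}

By \eqref{eq:scatter} and \eqref{eq:mean}, the quantity \eqref{eq:gap} is nonnegative.
It vanishes exactly when $a=0$ and all $q_j=1$, that is, when $B\theta=B\theta_0$ and
$\Sigma=\beta_0\Sigma_0$. Averaging over $t$ proves (b). \qed

\medskip
To see that \eqref{eq:atom} is necessary, repeat the standardization with an arbitrary
$\beta>0$ in place of $\beta_0$. The matrix in \eqref{eq:mom} becomes $cI_m$, where
$c$ is the ratio of the left side of \eqref{eq:beta} to the right side. Then
$\E(\operatorname{tr}D)=(c-1)\E\operatorname{tr}\{(\beta\Sigma_0)^{-1}\}$, so the last
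equation in \eqref{eq:ee} forces \eqref{eq:beta}, and hence \eqref{eq:atom}.

\subsection{Influence function}

Near $\xi_*$, the function $\psi$ and its first derivatives in $\xi$ are continuous
and bounded uniformly in $w$, so differentiation and expectation commute. When
$\theta=\theta_0$, the residual $r$ is symmetric given $t$. Since $\psi_1$ and
$\partial\psi_2/\partial\theta^T$ are odd in $r$, both have mean zero at
$\theta=\theta_0$, whatever the other parameters are. So the off-diagonal blocks of
$M$ vanish. At $\xi_*$, \eqref{eq:rep} gives
\[
\partial\psi_1/\partial\theta^T
=-(A^{-1}B)^T\{\omega(\|u\|^2)I_m+2\omega'(\|u\|^2)uu^T\}A^{-1}B .
\]
Under the expectation $uu^T$ can be replaced by $\|u\|^2I_m/m$, which gives $M_{11}$.
Finally, since $\E\psi_1$ vanishes whenever $\theta=\theta_0$, its value at $\xi_h$ is
$\{M_{11}+o(1)\}(\theta_h-\theta_0)$. The first estimating equation thus reads
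\[
(1-h)\{M_{11}+o(1)\}(\theta_h-\theta_0)+h\,\psi_1(w,\xi_h)=0,
\]
and the limit follows on dividing by $h$. \qed

\section{Examples}\label{sec:ex}

The examples in this section explain the form of Theorem~\ref{th:main}. They play no
part in its proof.

\subsection{Spurious solutions}

Gervini (2009) refers to $\xi(F_0)$ as the solution of \eqref{eq:ee}. This system can
have other solutions even in an identified model, so (b) cannot be replaced by a claim
of uniqueness among solutions.

Take as basis the indicators of three unit intervals, with one observation in each, so
that $B=J=I_3$. Let $(z,\eps)$ be standard Normal, $d=2$, $\theta_0=0$ and
$\lambda_{01}>\lambda_{02}$, and let $H_0$ consist of the first two coordinate vectors.
Let $O$ be the rotation by an angle $\alpha$ about the third axis, and try $\theta=0$
and $H=OH_0$. The two equations in the first row of \eqref{eq:ee} hold by the
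symmetries $x\mapsto-x$ and $x_3\mapsto-x_3$. Put $y=O^Tx$, and write
$\lambda_1+\sigma^2$, $\lambda_2+\sigma^2$ and $\sigma^2$ as $\exp(-\tau_j)$,
$j=1,2,3$. The second row of \eqref{eq:ee} is equivalent to
\[
(\nu+3)\,\E\pi_j=1,\qquad
\pi_j=\frac{\exp(\tau_j)y_j^2}{\nu+\sum_k\exp(\tau_k)y_k^2},\qquad j=1,2,3 .
\]
For $\alpha=0$ these equations are solved by $\xi_*$. Their Jacobian in $\tau$ is
$(\nu+3)\E\{\operatorname{diag}(\pi)-\pi\pi^T\}$, which is strictly diagonally
dominant because $\sum_j\pi_j<1$. By the implicit function theorem there is a
solution for every small $\alpha$, and it has $\lambda_1>\lambda_2>0$ by continuity.
For $\alpha\neq0$ its components are wrong, and by (b) its likelihood is strictly
smaller than that of $\xi_*$.

\subsection{Mean-only models}

Our proof also applies to $d=0$, with no restriction for (a) and with $m\ge2$ for (b).
In the remaining case, $d=0$ and $m=1$, part (b) can fail, in line with the known
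difficulties for $\nu<1$ [Kent and Tyler (1991)]. Let $B=1$ and let $x=\pm1$ with
equal probabilities. At $\theta=1$ we have $L=\frac14(\nu-1)\log\sigma^2+O(1)$ as
$\sigma\to0$, which tends to $+\infty$ if $\nu<1$. So the condition $N\ge2$ in the
chord argument cannot be dropped.

\section{Conclusion and discussion}

Under spherical symmetry the candidate $\xi_*$ is known in advance, and it can be
compared directly with any competitor. This removes the passage to a scatter problem
in dimension $m+1$, the subspace conditions, the proof of coercivity and the separate
treatment of the Cauchy model. The only existence question left is the scalar equation
\eqref{eq:beta}. The comparison also covers $0<\nu<1$, where the Kent--Tyler reduction
is unavailable. The general theory is of course still needed at distributions with no
symmetry.

The ingredients are old. The calculation behind (a) is that of Maronna (1976), and we
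claim no novelty for it. Inequality \eqref{eq:scatter} is the supporting-line form of
the geodesic convexity used by Auderset, Mazza and Ruh (2005), Wiesel (2012), and
D\"umbgen, Pauly and Schweizer (2015). The pairing of the ends of a chord is Newton's
proof that a spherical shell exerts no force on an interior point [Newton (1687),
Book~I, Proposition~70]. For gravity the two ends cancel. For the $t$ score the far
end pulls harder, and this is what brings the location back to the center. We have not
seen the pairing used for this purpose before.

\end{document}
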